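\documentclass[aps,twocolumn,pre]{revtex4}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\al{\alpha}
\def\ord{{\cal O}}
\def\E{{\bf E}}
\def\Prob{{\bf P}}
\def\pf{\noindent{\em Proof.} }
\def\done{\hfill$\Box$\medskip}

\begin{document}

\title{Birth Times, Short Addresses and the Parallel Complexity of Network Growth Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given that preferential attachment trees with kernel $k^\al$, $\al\geq0$, have little parallel depth. The machine is a concurrent-write PRAM with real arithmetic and polynomially many processors. With high probability, the genealogical addresses of the first $N$ nodes lie in a fixed list of polynomial size, so the network can be found by sorting the birth times on that list. This one algorithm is exact for every $\al\geq0$. Its expected time is constant if sums have unit cost, as in the iteration counts of Machta and Machta, and is $\ord(\log N)$ otherwise. Their bounds of $\ord(\log\log N)$ for $\al=1$ and constant time for $\al>1$, the latter up to any fixed error, are also proved without unit-cost sums.
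\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the parallel time needed to grow a network. In the model of Barab\'asi and Albert~\cite{BA}, nodes arrive one by one and each links to an earlier node chosen in proportion to its degree $k$. Krapivsky, Redner and Leyvraz~\cite{KRL,KR} replaced the weight $k$ by $k^\al$ and found that for $\al>1$ one ``gel'' node collects nearly all the links. In these models each choice depends on all the choices before it.

Machta and Machta~\cite{MM} argued that a network of $N$ nodes can nevertheless be sampled in parallel time $\ord(\log N)$ for $0\leq\al<1$, in time $\ord(\log\log N)$ for $\al=1$, and in constant time, with a small error, for $\al>1$. They gave one algorithm for each regime. The two algorithms for $\al\neq1$ repeatedly refine lower bounds on the attachment probabilities. The number of iterations was estimated from a mean field approximation for $\al<1$ and from a scaling ansatz for $\al>1$. Later work has aimed at practical machines~\cite{SS,AMPT}. For example, the nonlinear generator of Ref.~\cite{AMPT} takes expected time $\ord((\sqrt N+N/P)\log P)$ on $P$ processors.

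We show that the iterations can be dispensed with. Name each node by its genealogical address, such as ``second child of the fifth child of the root.'' In continuous time, the birth time of every possible address is a sum of independent random numbers. With high probability the first $N$ addresses to be born can be written with $\ord(\log N)$ symbols, for every $\al\geq0$. One may therefore list all short addresses and sort them by birth time.

The continuous time construction is due to Athreya and Karlin~\cite{AK} and Rubin (see Ref.~\cite{Davis}), and is standard for these trees~\cite{Pittel,OS,RTV}. The closest algorithmic precedent is the work of Machta and Greenlaw~\cite{MG}, who generated Eden clusters in parallel by sorting the arrival times at the sites of a given finite graph. A growing network comes with no such graph, and the new ingredient here is the bound on address lengths that supplies one.

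Section~\ref{sec:model} defines the networks, and Sec.~\ref{sec:depth} fixes the machine and states the theorem. The algorithm is presented in Sec.~\ref{sec:alg} and analyzed in Sec.~\ref{sec:eff}. These two sections give all three bounds when sums have unit cost. Section~\ref{sec:nosums} removes that convention for $\al\geq1$, the only cases in which it matters. A discussion follows.

\section{Growing Network Models}
\label{sec:model}

At time $t\geq1$ the network consists of the nodes $0,\ldots,t-1$. Each node $s\geq1$ has one link, to its parent $x_s<s$. As in Ref.~\cite{MM}, the root links to itself, $x_0=0$. The degree of node $n$ is $k_n(t)=1+\#\{s<t:x_s=n\}$, so that
\begin{equation}
\label{eq:total}
\sum_{n<t}\big(k_n(t)-1\big)=t .
\end{equation}
Node $t$ chooses $x_t=n$ with probability
\begin{equation}
\label{eq:rule}
\pi_n(t)=\frac{F(k_n(t))}{Z(t)},\qquad Z(t)=\sum_{j<t}F(k_j(t)),
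\end{equation}
where $F(k)=k^\al$. To sample the network of size $N$ is to produce the list $x_1,\ldots,x_{N-1}$.

We write $M(t)$ for the largest degree, so that $M(1)=2$ and $2\leq M(t)\leq t+1$. Expectation given the network at time $t$ is denoted by $\E_t$.

\section{Parallel Computation and Depth}
\label{sec:depth}

We use a parallel random access machine (PRAM) with polynomially many processors and concurrent reads and writes~\cite{JaJa}. As is implicit in Ref.~\cite{MM}, rounding is ignored: a processor can draw a uniform random number, or do one arithmetic operation, power or logarithm on real numbers, in one {\em step}. The minimum of polynomially many numbers is found in $\ord(1)$ steps by comparing all pairs.

A {\em round} is either a step or the simultaneous evaluation of polynomially many sums, each with polynomially many terms. A round can be carried out in $\ord(\log N)$ steps by adding in pairs. The times reported in Ref.~\cite{MM} for $\al\neq1$ are counts of rounds, since every iteration there recomputes all the degrees and normalizations. The time for $\al=1$ is a count of steps. We prove all three bounds in both units.

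\begin{theorem}
\label{thm}
Let $F(k)=k^\al$ with $\al\geq0$. On the machine just described, the network of size $N$ can be sampled as follows.

(a) For every $\al\geq0$: exactly, in an expected $\ord(1)$ rounds, and hence in an expected $\ord(\log N)$ steps. The constants and the number of processors do not depend on $\al$.

(b) For $\al=1$: exactly, in an expected $\ord(\log\log N)$ steps.

(c) For $\al>1$ and any $\epsilon>0$: within total variation distance $\epsilon$, in a number of steps depending only on $\al$ and $\epsilon$.
\end{theorem}

\section{A Parallel Algorithm for Growing Network Models}
\label{sec:alg}

\subsection{An Urn with Clocks}

The idea is easiest to see in a two-color urn where a color with $k$ balls has weight $F(k)$. Let each color wait an exponential time of rate $F(k)$ between its $k$th ball and the next, independently of the other color. The balls then arrive in the statistically correct order~\cite{Davis}. The first $N$ arrivals are among $2N$ candidates, namely the first $N$ of each color, so it suffices to compute $2N$ sums and sort them. For a network we need a similar short list of candidates.

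\subsection{Addresses and Birth Times}

An {\em address} is a finite sequence of positive integers. The root has the empty address, and the $i$th child of $v$ has address $(v,i)$. The {\em predecessor} $u^-$ of $u=(v,i)$ is $(v,i-1)$ if $i>1$ and is $v$ if $i=1$. The {\em chain} of $u$ consists of $u,u^-,u^{--},\ldots$, stopping just before the root.

Give each $u=(v,i)$ an independent exponential delay $\xi_u$ of rate $F(i)$, or of rate $F(i+1)$ if $v$ is the root. The birth time of $u$ is
\begin{equation}
\label{eq:birth}
b(u)=\sum_{w\in{\rm chain}(u)}\xi_w .
\end{equation}
Ties have probability zero. Number the addresses $0,1,2,\ldots$ in order of birth. Once $t$ of them are born, each one, $n$, has exactly one running delay, that of its next child, and the rate of this delay is $F(k_n(t))$. Exponential delays have no memory, so the next birth is to $n$ with probability $\pi_n(t)$. Thus {\em the $N$ earliest addresses form an exact sample of the network}.

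To encode an address, write each entry in binary with its leading 1 replaced by a star. For example, $(1,5,2)$ becomes ${\star}{\star}01{\star}0$. Distinct addresses give distinct words, and $u=(i_1,\ldots,i_h)$ has length
\begin{equation}
\label{eq:length}
\ell(u)=\sum_{j=1}^h\big(1+\lfloor\log_2 i_j\rfloor\big).
\end{equation}
Note that $\ell(u)-\ell(u^-)$ is always 0 or 1.

\subsection{The Algorithm}

Let $L$ be the least integer with $2^L>N^{11}$, and let $A$ be the set of addresses of length at most $L$. This set has $(3^L+1)/2$ members, a number that exceeds $N$ and is polynomial in $N$. It contains the chain of each of its members. Do the following for all $u\in A$ in parallel.
\begin{enumerate}
\item Draw the delays and compute $b(u)$ from Eq.~(\ref{eq:birth}).
\item Compute the rank $r(u)=\#\{w\in A:b(w)<b(u)\}$.
\item If $u=(v,i)$ and $r(u)<N$, set $x_{r(u)}=r(v)$.
\end{enumerate}
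Accept the result if no address of rank less than $N$ has length $L$. Otherwise simulate the first $N$ births one at a time, keeping the delays already drawn and drawing others as needed.

In either case the output is the network formed by the $N$ earliest addresses. Indeed, suppose that the result is accepted. The chain of any $w\notin A$ contains an address of length exactly $L$. That address is born after the $N$ earliest members of $A$, and $w$ is born later still. The algorithm is therefore exact.

The three instructions and the test take $\ord(1)$ rounds. Processors read their words from their labels, and decoding requires only sums. The entry to which a symbol belongs is a count of stars, its place within that entry is a count of symbols, and the entry itself is a sum of powers of two. The chain of $(i_1,\ldots,i_h)$ consists of the addresses $(i_1,\ldots,i_{j-1},i)$ with $j\leq h$ and $i\leq i_j$, which are recognized by comparing entries. Birth times and ranks are then sums over $A$. The sequential simulation, when it is needed, takes $\ord(N)$ rounds.

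\section{Efficiency of the Parallel Algorithm}
\label{sec:eff}

\begin{lemma}
\label{lem:short}
For every $\al\geq0$, with probability at least $1-7/N$, the first $N$ nodes all have addresses of length less than $L$.
\end{lemma}

On this event the result is accepted. The sequential simulation therefore adds only $\ord(1)$ to the expected number of rounds, and Theorem~\ref{thm}(a) follows.
\medskip

\pf Let $\ell_n$ be the length of the address of node $n$, and define
\begin{gather}
\Phi(t)=\sum_{n<t}2^{\ell_n}k_n(t)^2,\\
\rho(t)=\max_{n<t}\frac{\pi_n(t)}{k_n(t)},\qquad R=\sum_{t=1}^{N-1}\rho(t).
\end{gather}
Suppose that node $t$ attaches to a node $n$ of degree $k$. It is the $i$th child of $n$ for some $i\leq k$, so Eq.~(\ref{eq:length}) gives $2^{\ell_t}\leq 2k\,2^{\ell_n}$. Hence $\Phi$ increases by at most $(2k+1+2k)2^{\ell_n}\leq5k\,2^{\ell_n}$. This attachment has probability at most $\rho(t)k$. Summing over $n$,
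\begin{equation}
\E_t\Phi(t+1)\leq(1+5\rho(t))\Phi(t)\leq e^{5\rho(t)}\Phi(t).
\end{equation}
Thus $\Phi(t)\exp[-5\sum_{s<t}\rho(s)]$ is a supermartingale, and
\begin{equation}
\label{eq:phi}
\E\big[\Phi(N)e^{-5R}\big]\leq\Phi(1)=4 .
\end{equation}

Next we show that
\begin{equation}
\label{eq:R}
\E\, e^{R}\leq3N .
\end{equation}
If $\al\leq1$, then $F(k)\leq k$ and $Z(t)\geq t$, so $\rho(t)\leq1/t$ and $R\leq1+\ln N$. If $\al>1$, the maximum defining $\rho$ is attained at a node of degree $M$. So $M$ grows by one with probability at least $\rho M$, and when it does, $1/(M-1)$ is multiplied by $1-1/M$. Therefore
\begin{equation}
\label{eq:M}
\E_t\frac1{M(t+1)-1}\leq\frac{1-\rho(t)}{M(t)-1}\leq\frac{e^{-\rho(t)}}{M(t)-1}.
\end{equation}
It follows that $\E[e^R/(M(N)-1)]\leq1$, and $M(N)-1\leq N$ gives Eq.~(\ref{eq:R}).

Now apply Markov's inequality to Eqs.~(\ref{eq:phi}) and (\ref{eq:R}). Except with probability $7/N$, both $\Phi(N)e^{-5R}\leq N$ and $e^R\leq N^2$. In that case $2^{\ell_n}\leq\Phi(N)\leq N^{11}<2^L$ for every $n<N$.
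\done

The reciprocal of the largest degree was used in a similar supermartingale by Galashin~\cite{Galashin}.

The argument also covers any positive kernel with $F(k)=\ord(k)$ whose values can be computed in $\ord(1)$ steps. By Eq.~(\ref{eq:total}), at least half of the nodes have degree 1 or 2, so $\rho(t)\leq C/t$ for a constant $C$ depending on $F$. Taking the least $L$ with $2^L>N(eN)^{5C}$ and using Eq.~(\ref{eq:phi}) gives the bounds of part (a), with constants that now depend on $F$. This class includes the general sublinear kernels of Ref.~\cite{MM}. It also includes $\al<0$, which was left open there.

\section{Algorithms without Sums}
\label{sec:nosums}

Part (a) already gives $\ord(\log N)$ steps for $\al<1$. To do better than this for $\al\geq1$ we avoid long sums.

\subsection{Redirection for the Linear Kernel}

For $\al=1$ we recall the argument of Refs.~\cite{KR,MM}. Every node $t\geq1$ picks a uniform $s<t$ and tosses a fair coin. On heads $x_t=s$, and on tails $x_t=x_s$. Node $n$ is chosen with probability $[1+(k_n(t)-1)]/2t=\pi_n(t)$, as required.

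Each node now holds either its parent or a pointer to an earlier node with the same parent. Let every unresolved node repeatedly copy the record of the node it points to. This takes $\ord(\log(D+2))$ steps, where $D$ is the length of the longest path of pointers. A path visits distinct nodes, so $\Prob(D\geq j)\leq N2^{-j}$ and $\E D=\ord(\log N)$. Jensen's inequality gives Theorem~\ref{thm}(b).

\subsection{The Gel Node}

For the rest of this section $\al>1$. We need a weak form of gelation, which was predicted in Refs.~\cite{KRL,KR} and established by Oliveira and Spencer~\cite{OS}. We give a short direct proof, whose last paragraph is Rubin's argument~\cite{Davis}.

\begin{lemma}
\label{lem:gel}
For $\al>1$ and $\epsilon>0$ there are $c>0$ and an integer $K$ such that, with probability at least $1-\epsilon$, we have $M(t)\geq ct$ for all $t$ and only one node ever has degree above $K$.
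\end{lemma}

\pf It suffices to show that, almost surely, such $c$ and $K$ exist depending on the realization. By convexity, $k^\al\leq1+(k-1)M^\al/(M-1)$ for $1\leq k\leq M$. Equation~(\ref{eq:total}) then gives $Z\leq taM^\al$, where $a=M^{-\al}+1/(M-1)$. So $M$ grows with probability at least $1/(ta)$. From time $t$ to $t+1$ the quantity
\begin{equation}
X(t)=\sum_{j=M(t)-1}^{t-1}\frac1j+\sum_{j\geq M(t)}\frac1{j^{\al}}
\end{equation}
gains $1/t$, and it loses $a$ if $M$ grows. It is thus a nonnegative supermartingale and is almost surely bounded. Since $X(t)\geq\ln(t/M(t))$, we have $\inf_tM(t)/t>0$.

Fix $c>0$ and an integer $J>1/(\al-1)$. Whenever $M(t)\geq ct$, a given node of degree at most $J$ is chosen with probability at most $(J/ct)^\al$. Summing over the times of the first $J$ links to a node $n\geq1$, the probability that it gets $J$ children while $M(t)\geq ct$ for all $t$ is at most
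\begin{equation}
\Big[\sum_{t>n}\Big(\frac{J}{ct}\Big)^{\al}\Big]^J=\ord\big(n^{-(\al-1)J}\big).
\end{equation}
This is summable in $n$. By the Borel--Cantelli lemma, and letting $c\to0$, only finitely many nodes get $J$ children.

Finally, at most one node gets infinitely many. If the address $v$ does, then $\tau(v)=\lim_ib(v,i)$ equals the limit of the birth times of nodes $0,1,2,\ldots$. Each $\tau(v)$ is finite because $\sum i^{-\al}<\infty$. For $v\neq w$, the sum $\tau(v)$ contains a delay that is absent from $\tau(w)$, so $\tau(v)\neq\tau(w)$ almost surely. There are only countably many such pairs.
\done

\subsection{The Algorithm for Superlinear Kernels}

Take $c$ and $K$ from Lemma~\ref{lem:gel} and a large constant $t_0>K/c$. As in Ref.~\cite{MM}, generate the first $t_0$ nodes sequentially and let $g$ be one of largest degree. Call the network at time $t\geq t_0$ {\em good} if $k_g(t)\geq ct$ and all other degrees are at most $K$. With probability at least $1-\epsilon$ the true network is good at all these times.

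Later nodes choose their parents by rejection sampling (compare Ref.~\cite{AMPT}), which avoids computing $Z(t)$. We also avoid computing $k_g(t)$. A {\em probe} picks a uniform $s\in\{0,\ldots,t\}$ and succeeds if $s=t$ or $x_s=g$, that is, with probability $p=k_g(t)/(t+1)$. Put $m=\lceil\al\rceil$ and $\beta=\al/m$. Following Ref.~\cite{Mendo}, a {\em coin} is tossed in stages $j=1,2,\ldots$. At stage $j$, make a probe and report heads if it succeeds. If it fails, report tails with probability $\beta/j$ and otherwise continue. By the binomial series, heads has probability
\begin{equation}
\sum_{j\geq0}p(1-p)^j\prod_{i=1}^j\Big(1-\frac\beta i\Big)=p^\beta .
\end{equation}

Let $Y=tK^\al+(t+1)^\al$. A {\em trial} for node $t$ is {\em rare} with probability $q=tK^\al/Y$. A rare trial picks a uniform $n<t$ and, if $n\neq g$, accepts it with probability $[\min(k_n(t),K)/K]^\al$. Any other trial tosses $m$ coins and accepts $g$ if all show heads. In a good network a trial accepts each node $n$, including $g$, with probability $k_n(t)^\al/Y$. In repeated trials the first accepted node therefore has the law of Eq.~(\ref{eq:rule}).

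Now allow only $\Lambda=\lceil\ln^2t\rceil$ trials and $\Lambda$ stages per coin, counting an undecided coin as tails. Draw all the random numbers in advance, independently for each $t$. Let $f_t(x)$ be the first node accepted when the earlier links are $x_0,\ldots,x_{t-1}$, or $g$ if none is accepted. This function can be evaluated in $\ord(1)$ steps. All probes are made at once, the first decisive stage and the first accepting trial are minima, and $\min(k_n(t),K)$ is found from the first $K$ links to $n$ by $K$ successive minima.

The algorithm keeps the first $t_0$ links fixed and iterates
\begin{equation}
x^0_t=g,\qquad x_t^{S+1}=f_t(x^S)
\end{equation}
for all $t_0\leq t<N$ in parallel. It outputs $x^T$, where $T=\lceil2/\delta\rceil$ and $\delta=(\al-1)/2$. Iterating with fixed random numbers is a known method for spin dynamics~\cite{LW,LY}.

\subsection{Error of the Superlinear Algorithm}

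Let $y$ have the same first $t_0$ links and obey $y_t=f_t(y)$ for $t\geq t_0$. We compare $y$ first with the true network and then with $x^T$.

In a good network, $p$ and $k_g(t)^\al/Y$ are bounded below by a constant $\gamma>0$ depending only on $\al$, $c$ and $K$. The limits on trials and stages therefore alter the choice of node $t$ with probability at most $(1+m\Lambda)e^{-\gamma\Lambda}$. For large $t_0$ the sum of these bounds over $t\geq t_0$ is below $\epsilon$. Coupling the two processes node by node shows that $y$ is within $2\epsilon$ of the true network in total variation.

Next take two fixed lists of links that differ only in $x_s$. If no trial is rare, $f_t$ returns $g$ for both. Its two values can thus differ only if a rare trial picks one of the two values of $x_s$, or if some trial is rare and some probe picks $s$. Since $q\leq K^\al t^{1-\al}$, this has probability at most
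\begin{equation}
\frac{2\Lambda q}t+\Lambda q\,\frac{m\Lambda^2}t=\ord(\Lambda^3t^{-\al})\leq\delta\,t^{-1-\delta},
\end{equation}
provided $t_0$ is large. For lists that differ in several places, change one link at a time and add the bounds.

The first $t$ entries of $x^S$ and of $y$ are independent of the random numbers of node $t$. Hence $e_S(t)=\Prob(x^S_t\neq y_t)$ satisfies
\begin{equation}
e_{S+1}(t)\leq\delta\,t^{-1-\delta}\sum_{t_0\leq s<t}e_S(s).
\end{equation}
Iterating from $e_0\leq1$ gives
\begin{equation}
\sum_te_T(t)\leq\sum_{s\geq t_0}\Big[\sum_{t>s}\delta\,t^{-1-\delta}\Big]^T\leq\sum_{s\geq t_0}s^{-2},
\end{equation}
which is below $\epsilon$ for large $t_0$. The output is therefore within $3\epsilon$ of the true network, and $t_0$, $K$ and $T$ do not depend on $N$. Replacing $\epsilon$ by $\epsilon/3$ proves Theorem~\ref{thm}(c).

\section{Discussion}

The small depth of these networks has the same cause for every $\al\geq0$. The birth time of an address can be computed without knowing which other addresses have been born, and only polynomially many addresses need to be considered. The exponent $\al$ enters the analysis only through Eq.~(\ref{eq:R}).

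Machta and Machta noted that their complexity transition at $\al=1$ rests on upper bounds and could be removed by a faster algorithm. When time is counted in rounds, Theorem~\ref{thm}(a) removes it. When time is counted in steps, the upper bounds in the three regimes still differ. We prove no lower bounds, so the existence of a transition in that sense is not decided here.

Simplicity has been bought with hardware. With the unoptimized constants above, the algorithm of Sec.~\ref{sec:alg} uses $\ord(N^{35})$ processors, far more than the algorithms of Ref.~\cite{MM}. The definition of depth allows any polynomial, but for actual simulations the methods of Refs.~\cite{SS,AMPT} are the appropriate ones.

\end{document}
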